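# Optimal Multi-Robot Path Planning on Graphs: Simultaneous Approximation and Time Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and LaValle showed that no two of four standard objectives for multi-robot path planning on graphs can always be minimized together. The objectives are the total arrival time $S$, the makespan $T$, the total distance $D$, and the maximum distance $L$. We determine how severe the conflict can be for $n$ robots. For each of the pairs $(S,T)$, $(S,D)$, $(T,D)$ and $(D,L)$, a solution within factors $\alpha$ and $\beta$ of the two optima always exists if and only if $\alpha\beta\ge n$. For $(T,L)$ the threshold lies between $n/3$ and $n$. For $S$, $T$ and $D$ together, the best common factor rises from $\sqrt n$ to $\Theta(n^{2/3})$.

We also disprove their suggestion that minimizing the maximum distance needs at most twice the optimal makespan. The tight factor is $n$. On graphs containing a junction at which $n$ robots can be reordered, it drops to exactly $3$ (for $n\ge3$) once an additive error polynomial in $n$ is allowed in distance and time. On these graphs, when the optimal maximum distance is at least $n^8$, the best common factor for all four objectives is $\Theta(n^{2/3})$.

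## I. Introduction

This paper concerns the cost of serving several objectives with one solution in *multi-robot path planning on graphs* (MPP). In MPP, $n$ labeled robots move synchronously along the edges of a connected graph and must reach their goals without colliding. A solution may be judged by its total arrival time $S$, its makespan $T$, its total distance $D$, or its maximum single-robot distance $L$. We ask how close one solution can always come to several of the optima. We also ask how much time must be allowed for a solution that minimizes $L$.

**Related work.** Yu and LaValle [1] proved that each pair of these objectives induces a Pareto front, following a similar result for interchangeable robots [2]. Their examples have three or four robots, and each has a solution within a factor of two of both optima. In their conclusion they point out that the objectives still appear closely related. In particular, they suggest that the time horizon needed to minimize $L$ is at most twice the minimum makespan. Horizons matter because they determine the size of time-expanded formulations [3], [4].

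Later work strengthened the hardness results of [1] for individual objectives [5]–[8] and compared the objectives experimentally [9]. We know of no earlier tight bounds on their simultaneous approximation on general graphs. In machine scheduling the corresponding question has a favorable answer. Stein and Wein [10] showed that, in a broad class of models, some schedule is within a factor of two for both makespan and total weighted completion time.

The work closest to our main proof is that of Deligkas, Eiben, Ganian, Kanj and Ramanujan [11], who approximate the total distance within an additive $O(n^5)$. We use their *havens*, which are junctions with enough room to reorder all robots. We also use their idea of cutting a path at its first and last visits to such places. Their algorithm concerns distance only, and our addition is a parallel schedule with the best possible constant. Consistent tie-breaking among shortest paths, which we also need, is a standard device [12]. Scheduling opposing traffic on single tracks is studied in [13].

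**Contributions.** First, we find the exact trade-off for four of the six pairs and every $n\ge2$: factors $\alpha$ and $\beta$ can always be met if and only if $\alpha\beta\ge n$. For $(T,L)$ we determine the threshold within a factor of three (Theorem 7).

Second, we show that three objectives conflict more strongly than any two of them. Factors in $[1,n]$ for $S$, $T$ and $D$ can always be met if their product is at least $n^2$. They cannot always be met if it is below $n(n+1)/4$ (Theorem 8).

Third, we answer the horizon question. Minimizing $L$ exactly may take arbitrarily close to $n$ times the minimum makespan, and never takes more (Theorem 9). If the graph contains a haven, some solution has $L$ within $O(n^8)$ of optimal and makespan at most three times optimal plus $O(n^8)$ (Theorem 14). For $n\ge3$, no additive term depending only on $n$ allows a constant below $3$ (Theorem 10).

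This last upper bound also gives the trade-offs for the sixth pair $(S,L)$ and for all four objectives, up to constant factors, when there is a haven and the optimal $L$ is at least $n^8$ (Theorem 15). Without these assumptions, those two trade-offs remain open.

Section II gives definitions and tools. Sections III and IV treat two and three objectives. Sections V and VI give lower and upper bounds on the time horizon, and Section VII concludes.

## II. Preliminaries

### A. Multi-Robot Path Planning and Its Objectives

An instance consists of a connected simple graph $G$ and robots $r_1,\dots,r_n$, $n\ge2$, with distinct starts and distinct goals. In each time step, every robot stays or moves to an adjacent vertex. Two robots may not occupy the same vertex or cross the same edge in opposite directions. A *solution* $P=\{p_1,\dots,p_n\}$ is a collision-free set of scheduled paths that brings every robot to its goal.

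The *arrival time* $t_i$ is the first time from which $r_i$ remains at its goal. A robot may visit and leave its goal before then. The number of moves of $r_i$ is $len(p_i)$. The objectives are
$$S=\sum_i t_i,\qquad T=\max_i t_i,\qquad D=\sum_i len(p_i),\qquad L=\max_i len(p_i),$$
and their minima are $S^*,T^*,D^*,L^*$. We consider only solvable instances in which some robot must move.

Deleting a step in which no robot moves increases no objective. A solution without such steps satisfies
$$L\le T\le D\le S\le nT,\qquad D\le nL. \tag{1}$$
Optimal solutions are always taken to be of this kind.

### B. Guarantees and Time Horizons

Fix some of the objectives and a factor $\alpha_X\ge1$ for each chosen objective $X$. The factors are *guaranteed* if every instance with $n$ robots has one solution $P$ with $X(P)\le\alpha_XX^*$ for all chosen $X$.

For an integer $\sigma\ge0$, the *time horizon with slack $\sigma$* is
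$$T_\sigma=\min\{T(P): L(P)\le L^*+\sigma\}.$$
In this notation, the suggestion in [1] is that $T_0\le2T^*$.

### C. Paths and Havens

Collision-free motion remains collision-free when time is reversed or robots are deleted. Two robots that move along a common path keep their order on it. Conversely, order is the only obstacle on a path. A robot moves *straight* to a target if it approaches the target at every step until it arrives.

**Lemma 1.** *If robots on a path have distinct targets in the same order as their starts, they can all move straight to their targets at the same time.*

*Proof.* A robot with start $x$ and target $y$ is, at time $t$, at the median of $x-t$, $y$ and $x+t$. The median increases strictly when both $x$ and $y$ do. Hence the strict order is kept at all times. □

A *haven* is a subgraph formed by two trees with $n+1$ vertices each and one further edge, where any two of these three pieces share exactly one common vertex, the *center*. We use two known results.

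- **Fact A** (Yu and Rus [14], extending [15]). A solvable instance on a connected graph with $N$ vertices has a solution with $O(N^3)$ steps.
- **Fact B** (Deligkas et al. [11, Lemma 10]). Inside a haven, any placement of at most $n$ robots can be changed into any other with $O(n^3)$ moves.

**Lemma 2.** *In a connected graph with $N$ vertices that contains a haven, any placement of at most $n$ robots can be changed into any other in $O(nN+n^3)$ steps.*

*Proof.* While some robot is outside the haven, take a path from it to an empty vertex of the haven. Move the foremost robot on this path to the empty vertex, and each following robot to the place just vacated. This takes fewer than $N$ moves and adds one occupied vertex to the haven. Thus both placements can be brought into the haven in $nN$ moves. Fact B and time reversal finish the proof. □

## III. Trade-offs Between Two Objectives

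The sufficient condition follows directly from (1). The constructions after it show that it cannot be improved.

**Lemma 3.** *For every pair of objectives other than $(S,L)$, two factors with product at least $n$ are guaranteed.*

*Proof.* By (1), the pair can be named $X,Y$ so that $X\le Y\le nX$. Let $\rho=Y^*/X^*$. A $Y$-optimal solution has $X\le\rho X^*$, which suffices if $\rho\le\alpha_X$. Otherwise an $X$-optimal solution has $Y\le nX^*=(n/\rho)Y^*\le\alpha_YY^*$. □

In the constructions of this section and the next, $n$ and the real parameters $x,y$ are fixed, and an integer $m$ tends to infinity. Lengths are rounded to integers, and $O(1)$ denotes a quantity bounded independently of $m$. A *blocker* is a robot whose goal is its start.

**Lemma 4.** *Let $X\in\{T,L\}$ and $Y\in\{S,D\}$. If $\alpha_X\alpha_Y<n$, these factors are not guaranteed.*

*Proof.* Choose $x$ with $\alpha_X<x<n/\alpha_Y$. Join vertices $u$ and $v$ by a short arc of length $m$ and a long arc of length $(2x-1)m$. Attach a tail of length $m$ at $v$. Robot $r_1$ starts at $u$, and its goal is the far end of the tail. The other $n-1$ robots are blockers on the interior vertices of the short arc nearest to $u$.

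In one solution, all robots advance together along the short arc. The blockers continue into the long arc, $r_1$ turns into the tail, and the blockers return. Hence $X^*\le2m+O(1)$. In another solution, only $r_1$ moves and it uses the long arc. Hence $Y^*\le2xm+O(1)$.

In an arbitrary solution, consider the first arrival of $r_1$ at $v$. If it comes from the long arc, then $X\ge L\ge2xm-O(1)$. If it comes from the short arc, every blocker has already visited $v$, since the cycle without $v$ is a path. Then $Y\ge D\ge2nm-O(1)$. So every solution has $X/X^*\ge x-o(1)$ or $Y/Y^*\ge n/x-o(1)$. For large $m$, one of the two factors is exceeded. □

**Lemma 5.** *If $\alpha_S\alpha_D<n$, these factors are not guaranteed.*

*Proof.* Choose $x$ with $\alpha_D<x<n/\alpha_S$. Modify the previous instance so that the arcs have lengths $m$ and $xm$ and the tail is one edge. Put the blockers on the interior vertices of the short arc nearest to $v$.

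The blockers can now let $r_1$ pass with $O(1)$ moves, so $D^*\le m+O(1)$. The long arc gives $S^*\le xm+O(1)$.

If $r_1$ first reaches $v$ by the long arc, then $D\ge xm-O(1)$. Otherwise $r_1$ stands on the goal of each blocker at a time no earlier than $m-n$, so $S\ge n(m-n)$. Again one factor is exceeded for large $m$. □

**Lemma 6.** *If $\alpha_T\alpha_L\le n/3$, these factors are not guaranteed.*

*Proof.* Take a star whose $2n$ leaves are the starts and the goals. Also join each start to its goal by a private path of length $k=\lfloor2\alpha_L\rfloor+1\le3\alpha_L$. Then $L^*=2$ and $T^*\le k$. A solution with $L\le2\alpha_L<k$ sends every robot through the center of the star, at distinct positive times. Its makespan is at least $n+1>\alpha_Tk$. □

Together, Lemmas 3–6 give the following.

**Theorem 7.** *Let $n\ge2$.*

1. *For each of $(S,T)$, $(S,D)$, $(T,D)$ and $(D,L)$, two factors are guaranteed if and only if their product is at least $n$. The best common factor is exactly $\sqrt n$.*
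2. *For $(T,L)$, a product of at least $n$ is sufficient, and a product greater than $n/3$ is necessary.*
3. *For $(S,L)$, a product of at least $n$ is necessary.*

## IV. Trade-offs Among Three Objectives

Any two of $S$, $T$ and $D$ admit the common factor $\sqrt n$. All three together do not.

**Theorem 8.** *Let $\alpha_S,\alpha_T,\alpha_D\in[1,n]$.*

1. *If $\alpha_S\alpha_T\alpha_D\ge n^2$, the factors are guaranteed.*
2. *If $\alpha_S\alpha_T\alpha_D<n(n+1)/4$, they are not guaranteed. This part also holds with $L$ in place of $T$.*

*In particular, the best common factor for $S,T,D$ lies between $0.62\,n^{2/3}$ and $n^{2/3}$.*

*Proof.* **Upper bound.** Put $a=D^*/T^*$, $b=S^*/D^*$ and $c=nT^*/S^*$, so that $abc=n$. By (1), the three optimal solutions have at most the following ratios.

| Solution | $T/T^*$ | $D/D^*$ | $S/S^*$ |
|---|---|---|---|
| $T$-optimal | $1$ | $n/a$ | $c$ |
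| $S$-optimal | $n/c$ | $b$ | $1$ |
| $D$-optimal | $a$ | $1$ | $n/b$ |

Since each factor is at most $n$, any two factors have product at least $n$. Suppose that all three solutions fail. The rows of the table then give
$$a\ge \tfrac n{\alpha_D}\ \Rightarrow\ c>\alpha_S\ge \tfrac n{\alpha_T},\qquad c\ge \tfrac n{\alpha_T}\ \Rightarrow\ b>\alpha_D\ge \tfrac n{\alpha_S},\qquad b\ge \tfrac n{\alpha_S}\ \Rightarrow\ a>\alpha_T\ge \tfrac n{\alpha_D}.$$
At least one premise holds, because $abc=n\ge n^3/(\alpha_S\alpha_T\alpha_D)$. The implications form a cycle, so all three conclusions hold. Then $n=abc>\alpha_S\alpha_T\alpha_D\ge n^2$, a contradiction.

**Instance construction.** Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-1-n_1$, and fix $x,y>1/2$. Join $u$ and $v$ by three internally disjoint paths $\pi_1,\pi_2,\pi_3$ of lengths $2m$, $(2y-1)m$ and $(2x-1)m$. Robot $r_1$ starts at the midpoint of $\pi_1$, and its goal is $v$. Place $n_1$ blockers on $\pi_1$, directly beside $r_1$ on the side of $v$. Place $n_2$ blockers on the interior vertices of $\pi_2$ nearest to $v$.

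Robots near $v$ can be reordered with $O(1)$ moves, by Lemma 2. If $r_1$ follows the first $n_1$ blockers to $v$ and they then return, the makespan is $2m+O(1)$. Alternatively, $r_1$ can go back to $u$ and take $\pi_2$ or $\pi_3$. These three solutions give
$$L^*\le T^*\le2m+O(1),\qquad D^*\le2ym+O(1),\qquad S^*\le2xm+O(1).$$

**Lower bound.** In any solution, consider the path from which $r_1$ first enters $v$.

- If it is $\pi_3$, then $T\ge L\ge2xm-O(1)$.
- If it is $\pi_2$, then $r_1$ stands on each of the $n_2$ blocker goals there at a time no earlier than $2ym-O(1)$. So $S\ge2(n_2+1)ym-O(1)$.
- If it is $\pi_1$, each of the $n_1$ blockers there visits $u$ or $v$. Indeed, a blocker that stays inside $\pi_1$ lies between $r_1$ and $v$ whenever $r_1$ is on $\pi_1$ and has not yet visited $v$. So $D\ge(2n_1+1)m-O(1)$.

Up to $o(1)$, the resulting ratios for $T$ (or $L$), $S$ and $D$ are at least
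$$x,\qquad (n_2+1)\,y/x,\qquad (n_1+\tfrac12)/y.$$
Their product is $(n_1+\frac12)(n_2+1)=n(n+1)/4$.

If $\alpha_D<n$, then $(n_1+\frac12)/\alpha_D>\frac12$. Take $y$ slightly below this value and $x$ slightly above $\alpha_T$. Each of the three ratios then exceeds its factor. If $\alpha_D=n$, then $\alpha_S\alpha_T<n$ and Lemma 4 applies. □

**Remark.** The graphs in Lemmas 4 and 5 and Theorem 8 are planar, have maximum degree three, and are almost empty. Only one robot has a goal different from its start. The conflict arises from that robot's choice of route, which cannot be divided between the objectives. △

## V. Lower Bounds on the Time Horizon

We first consider exact minimization of the maximum distance. Here the trivial upper bound is tight.

**Theorem 9.** *For every $n\ge2$, the supremum of $T_0/T^*$ over instances with $n$ robots is $n$.*

*Proof.* By (1), $T_0\le nL^*\le nT^*$.

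**Instance construction.** Take a central path of length $m$ and further vertices $s_0,\dots,s_n$. Join $s_i$ to one end of the path for even $i$, and to the other end for odd $i$. Robot $r_i$ starts at $s_i$, and its goal is $s_{i-1}$. Also join $s_i$ to $s_{i-1}$ by a private path of length $m+3$. The private paths give $T^*\le m+3$.

Each robot has a unique shortest path, of length $m+2$, through the central path. Moving $r_1,\dots,r_n$ in turn shows that $L^*=m+2$.

**Lower bound.** In a solution with $L=m+2$, every robot follows its shortest path and never steps back. Suppose that $r_{i+1}$ enters the central path before $r_i$ has finished crossing it. Both robots are then on the path formed by the central path and $s_i$, and $r_{i+1}$ stays on that path forever. It is nearer than $r_i$ to the end that $r_i$ must reach, which is a contradiction. So the $n$ crossings occur one after another, and $T_0\ge nm$. Let $m\to\infty$. □

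In that instance, a slack of one removes the difficulty. The next instance tolerates any prescribed slack.

**Theorem 10.** *For every $n\ge3$ and $\sigma\ge0$, there are instances with $n$ robots, on graphs containing a haven, with $T^*\to\infty$ and $T_\sigma\ge(3-o(1))T^*$.*

*Proof.* **Instance construction.** Let $g=\sigma+5$ and let $m$ be large. Join $u$ and $v$ by a road of length $m$ and a detour of length $m+g$. Attach a tail of length $g$ at each of $u$ and $v$.

- Robot $r_1$ starts on the road at distance $g$ from $v$. Its goal is the end of the tail at $u$.
- Robot $r_2$ starts at $u$. Its goal is $v$.
- Robot $r_3$ starts at the end of the tail at $v$. Its goal is on the road at distance $g$ from $u$.

Any further robots are blockers on new leaves attached to $u$. The vertex $u$ is the center of a haven.

If $r_2$ takes the detour, all three robots can move at once, so $m\le T^*\le m+g$. They can also use the road in the order $r_1,r_2,r_3$, with $r_2$ stepping aside once at each end. So $L^*\le m+4$.

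**Lower bound.** A solution with slack $\sigma$ has $L<m+g$. Therefore $r_1$ never visits $v$, $r_3$ never visits $u$, and $r_2$ cannot cross the detour. So $r_2$ crosses the road from $u$ to $v$ during some interval $[t,t']$ with $t'-t\ge m$.

Robot $r_1$ remains inside the road until it first reaches $u$. It cannot be inside the road at time $t$, because it could then neither pass $r_2$ nor leave through $v$. Hence $t\ge m-g$. The same argument for $r_3$, with time reversed, gives $T-t'\ge m-g$. Thus $T\ge3m-2g$. □

## VI. Upper Bound on the Time Horizon

We now show that the constant $3$ is attained whenever the graph contains a haven. Starting from a solution that minimizes $L$, we bring the robots out of the narrow parts of the graph. We then route them between havens on a fixed timetable, and finally return them to the narrow parts that contain their goals. All constants in this section are absolute.

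### A. Decomposing the Graph

Suppose that $G$ is not a cycle. Each component of the subgraph induced by the vertices of degree two is then a path, which we call a *corridor*. If a corridor has at least $3n$ vertices, its first $n$ and last $n$ vertices form its two *stubs*, and the rest is its *middle*.

The components left after deleting all middles are *blocks*. A block is *open* if it contains a haven, and *tight* otherwise. The following is a variant of [11, Lemma 11], proved here in the form we need.

**Lemma 11.** *A tight block has fewer than $20n$ vertices and at most one stub. Every vertex of an open block lies in a connected subgraph of that block that has $O(n)$ vertices and contains a haven. Every haven of $G$ lies in a block.*

*Proof.* We first show that any tree $F$ with $20n$ vertices in a block extends, by at most three vertices of the block, to a connected graph containing a haven.

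Choose $c\in F$ so that every component of $F-c$ has at most $10n$ vertices. If $c$ has degree at least three in $G$, put $w=c$. Otherwise $F-c$ has two components, each with at least $10n-1$ vertices, and we walk from $c$ into one of them. A block has no $3n$ consecutive vertices of degree two, so within $3n$ steps we meet a first vertex $w$ of degree at least three in $G$. In both cases, every component of $F-w$ has at most $13n$ vertices.

Add edges of $G$ at $w$ until $w$ has at least three. Their ends lie in the block. Take a spanning tree of the resulting graph that contains all its edges at $w$. Deleting $w$ from this tree leaves at least three components, each with at most $13n$ vertices and together with at least $20n-1$.

Set a smallest component aside. The others can be divided into two groups with at least $n$ vertices each:

- If a largest component has at least $n$ vertices, it forms one group, and at least $(7n-1)/2$ vertices remain for the other.
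- Otherwise, add components to the first group until it has $n$ vertices. It then has fewer than $2n$, which leaves enough for the second.

The two groups and the component set aside contain a haven with center $w$.

This proves the size bound for tight blocks. It also proves the second assertion, where an open block with fewer than $20n$ vertices is used whole.

Next suppose that a block has two stubs. Let $w$ be the vertex of the block, outside the first stub, at which that stub is attached. Its degree is not two, and it is not one because the block has another stub. Take a shortest path in the block from $w$ to the far end of the second stub. It has at least $n+1$ vertices, avoids the first stub, and contains only one neighbor of $w$. This path, the first stub and a third edge at $w$ contain a haven, so the block is open.

Finally, every vertex of a haven is within distance $n$ of a vertex of degree at least three. No vertex of a middle has this property. □

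**Remark.** By Lemma 11, a connected graph without a haven is a cycle, has fewer than $20n$ vertices, or consists of two such small parts joined by one path. These are the only graphs excluded below. △

From now on, $G$ contains a haven, so some block is open. No middle joins two tight blocks, since these three pieces would make up all of $G$. Deleting the open blocks therefore leaves components of two kinds. A *passage* is a middle with an open block at each end. A *dead end* is a middle together with a tight block at one end.

Fix a solution $P$ with $L(P)=L^*$. For a sufficiently large integer constant $C_0$, set
$$\tau=\min\{3T^*,4L^*\}+C_0n^4\ \ge\ 3L^*+C_0n^4. \tag{2}$$
The constants hidden in the scheduling estimates below do not depend on $C_0$.

A robot is *free* if it visits an open block in $P$. Otherwise it is *confined* to one passage or dead end. For a free robot $r_i$, let $a_i$ and $b_i$ be the vertices of its first and last visits to open blocks. Let $h_i$, $\beta_i$ and $h_i'$ be the distances it travels before, between and after these two visits. Then
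$$h_i+\beta_i+h_i'=len(p_i)\le L^*.$$

### B. Passages and Dead Ends

We schedule the motion inside each passage and dead end over the interval $[0,\tau]$. For now, a free robot disappears on reaching $a_i$ and reappears when it leaves $b_i$.

**Passages.** Call the two ends of a passage west and east. Since $P$ preserves order there, the robots starting in the passage lie as follows: those that leave westward, then the confined ones, then those that leave eastward. From time $0$, the free robots move straight out and the confined robots move straight to their goals. This is collision-free by Lemma 1, applied to the passage extended at both ends.

Symmetrically, each free robot with a goal in the passage moves straight there from $b_i$, timed to arrive at $\tau$. Each of the two phases lasts at most $L^*$ steps, so they do not overlap. No robot travels farther than in the corresponding part of $P$.

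**Dead ends.** Here robots may need the tight block in order to pass each other.

**Lemma 12.** *Each dead end has a collision-free schedule on $[0,\tau]$ with the following properties.*

1. *A free robot $r_i$ starting there reaches $a_i$ by time $2h_i+O(n^3)$, with at most $h_i+O(n^3)$ moves.*
2. *A free robot $r_i$ with its goal there leaves $b_i$ no earlier than $\tau-2h_i'-O(n^3)$ and ends at its goal, with at most $h_i'+O(n^3)$ moves.*
3. *A robot $r_i$ confined there ends at its goal, with at most $len(p_i)+O(n^3)$ moves.*

*Proof.* Number the middle $1,\dots,W$ upward from the tight block, and note that $W\ge n$. Consider the robots that start in the dead end, and follow each in $P$ until it first leaves. Call it *deep* if it is in the tight block at some time in this period, and *shallow* otherwise. Let $d$ be the number of deep robots.

Since order on the middle is preserved, the robots starting on it lie, from below, in the order deep, shallow confined, shallow free. Moreover, if there is a shallow confined robot, no free robot ever visits the tight block.

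**Packed placements.** At any time in $P$, define the *packed placement* of the deep robots as follows. Those in the tight block keep their positions. The others form a queue on the vertices $1,2,\dots$, in their order along the middle. Robots that have already left stay at the top of the queue, with earlier departures higher.

One step of $P$ changes the packed placement by a legal step. Moves inside the tight block are copied, and the queue shifts by one when a robot enters or leaves the block. All of this takes place in the tight block and the vertices $1,\dots,d$, which together number fewer than $21n$. By Fact A, the initial packed placement can be changed into the final one in $O(n^3)$ steps within these vertices. The same holds for the deep confined robots taken alone.

**Opening phase.** Starting at time $0$, perform three stages.

(a) The deep robots on the middle move straight to their initial packed positions. At the same time, the shallow free robots move straight out. The $j$-th shallow confined robot from below, with goal $y_j$, moves straight to $\max\{y_j,d+j\}$. Lemma 1 applies, and the stage takes at most $\min\{W,L^*+n\}$ steps.

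(b) The deep robots move to their final packed placement in $O(n^3)$ steps. The free ones are now at the top of the queue.

(c) The deep free robots, if there are any, move straight out in at most $W$ steps. No shallow confined robot exists in this case.

A deep free robot $r_i$ goes down to the tight block and then crosses the whole middle in $P$. So $h_i$ is at least $W$ plus its initial distance from the block. This gives property 1 for deep robots, and the property is immediate for shallow ones.

If there is a deep free robot, then $W\le L^*$ and the phase lasts at most $2W+O(n^3)$ steps. Otherwise it lasts at most $L^*+O(n^3)$ steps.

**Closing phase.** Construct the opening phase for the time reversal of $P$, and run it backward so that it ends at $\tau$. We make one change: the shallow confined robots use the same intermediate positions $\max\{y_j,d+j\}$ as before. If such robots exist, the deep robots are the same in both phases, so these positions remain valid. Property 2 follows by symmetry.

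After the opening phase, the deep confined robots are in the packed placement of their goals. The closing phase needs them in the packed placement of their starts. As noted above, $O(n^3)$ steps between the phases suffice for this change. Apart from $O(n^3)$ moves, such a robot travels only from its start toward the tight block and from there to its goal, and it covers these distances in $P$ as well. A shallow confined robot makes at most $2n$ extra moves. This gives property 3.

**The phases fit into $[0,\tau]$.** If at most one phase has a deep free robot, the total time needed is at most $3L^*+O(n^3)\le\tau$. If both have one, it is at most $4W+O(n^3)$, with $W\le L^*$. By (2), it remains to prove $4K\le3T^*$ in this case, where $K=W+1$.

Give height $0$ to the tight block, height $j$ to vertex $j$ of the middle, and height $K$ to the rest of $G$. Let $r$ and $r'$ be deep free robots of the opening and closing phases. In $P$, robot $r$ visits height $0$ and later height $K$, while $r'$ does so in the opposite order. Put $\eta=L^*-K$. Then $r$ starts at height at most $\eta$ and ends at height at least $K-\eta$. Likewise, $r'$ starts at height at least $K-\eta$ and ends at height at most $\eta$.

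Suppose that $T^*<4K/3$. Then $\eta<K/3$, so $r$ starts strictly below $r'$ and ends strictly above it. Consecutive heights are joined by a single edge, and each intermediate height has a single vertex. Hence every solution has a time at which both robots have height $0$ or both have height $K$. In either case, at least $K-\eta$ steps precede that time and at least $K-\eta$ steps follow it. Thus $T^*\ge2(K-\eta)>4K/3$, a contradiction. □

### C. Routes, Stations and Timetables

Let $G'$ be obtained from $G$ by deleting all dead ends and all passages that contain a confined robot. In $P$, a robot that enters a deleted part can leave it only by the same edge. So $G'$ contains a path from $a_i$ to $b_i$ of length at most $\beta_i$.

Perturb the edge lengths of $G'$ slightly so that shortest paths are unique. The *route* of a free robot $r_i$ is the shortest path from $a_i$ to $b_i$. Two routes that meet have a single common subpath. A vertex of degree at least three in the union of the routes is an end of such a subpath, so there are $O(n^2)$ of these vertices.

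Mark these vertices, together with all $a_i$ and $b_i$. They all lie in open blocks. For each marked vertex, take the connected subgraph given by Lemma 11. The components of the union of these subgraphs are the *stations*. Each station contains a haven, and the stations have $O(n^3)$ vertices in total.

Cutting the routes at all station vertices divides each route into $O(n^3)$ *lanes*. Distinct lanes share no edge and no interior vertex. A passage either lies inside one lane or avoids all lanes.

A robot that starts in the interior of a lane is free and starts in a passage. Its vertex $a_i$ is an end of that lane, because $a_i$ is marked. The same holds for goals and the vertices $b_i$.

In the next lemma, stations are treated as able to hold and release any number of robots without collisions.

**Lemma 13.** *Consider a lane of length $\lambda$, and let $\mu=\lambda+n$. The lane has a collision-free timetable, compatible with the motion already scheduled in passages, with the following property. A robot that is ready to cross at a time $t\le\tau-3\mu$ has crossed by time $t+3\mu$.*

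*Proof.* Call the ends of the lane west and east. Let $\delta_w$ be the largest distance to the west end from the start of a robot that begins inside the lane and leaves westward. Set $\delta_w=0$ if there is no such robot. Define $\delta_e$ likewise. Define $\delta_w'$ and $\delta_e'$ in the same way for goals that are entered from the west and from the east. By the order of these robots,
$$\delta_w+\delta_e\le\lambda,\qquad \delta_w'+\delta_e'\le\lambda. \tag{3}$$

A *slot* is a time interval of length $\mu$ with a direction. The robots waiting to cross in that direction at its start depart one per step and move without stopping. All of them have crossed when the slot ends.

Write $\tau=(k+1)\mu+\varepsilon$ with $0\le\varepsilon<\mu$. Since $\lambda\le L^*$, we have $k\ge2$. We use $k$ consecutive slots with alternating directions.

Let $\delta=\delta_w$ if the first slot is eastbound, and $\delta=\delta_e$ otherwise. Let $\delta'=\delta_e'$ if the last slot is eastbound, and $\delta'=\delta_w'$ otherwise. Reversing all directions replaces both numbers by their counterparts in (3). Hence one of the two choices of directions has $\delta+\delta'\le\lambda$. Make that choice, and start the first slot at
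$$t_0=\max\{\varepsilon,\delta\}\le\mu.$$

Robots that start in the lane and leave against the first slot are gone by time $t_0$. Those that leave in its direction move at full speed ahead of its traffic, and they are gone before the second slot. The time remaining after the last slot is
$$\mu+\varepsilon-t_0\ge\mu-\delta\ge\delta'.$$
So the same argument, with time reversed, applies to the robots whose goals are in the lane.

Finally, the last slot but one starts at $t_0+(k-2)\mu\ge\tau-3\mu$. For $t\le\tau-3\mu$, the first slot starting at or after $t$ therefore starts by $t+\mu$ and is not the last. That slot or the next has the required direction, and both end by $t+3\mu$. □

**Theorem 14.** *If $G$ contains a haven, there is a solution $Q$ with*
$$L(Q)\le L^*+O(n^8)\qquad\text{and}\qquad T(Q)\le\min\{3T^*,4L^*\}+O(n^8).$$

*Proof.* **Relaxed schedule.** First ignore the positions of robots inside stations. Use the schedules above for passages and dead ends. Let each free robot follow its route according to the timetables, waiting in stations when necessary.

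Robot $r_i$ reaches $a_i$ by time $2h_i+O(n^3)$. Its route has length at most $\beta_i$ and consists of $O(n^3)$ lanes. By Lemma 13, it reaches $b_i$ by time
$$2h_i+3\beta_i+O(n^4).$$
By (2), this bound is at most $\tau$, which also verifies the hypothesis of Lemma 13 for each lane in turn.

The robot is needed at $b_i$ no earlier than $\tau-2h_i'-O(n^3)$. It is there in time, because $2h_i+3\beta_i+2h_i'\le3L^*$ and $C_0$ is large. We thus have a schedule of length $\tau$ with no collisions outside stations. Each robot $r_i$ makes at most $len(p_i)+O(n^3)$ moves in it.

**Realizing the stations.** Replace each step of the relaxed schedule by three groups of moves:

1. the moves that end in a station, one at a time;
2. the moves between vertices outside stations, all at once;
3. the moves from a station to an outside vertex, one at a time.

Before each move of the first or third group, rearrange the stations involved by Lemma 2. The rearrangement puts the moving robot on the correct vertex if it starts in a station, and empties its target if that is in a station. This takes $O(n^4)$ steps, during which all robots outside these stations wait.

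The second group is part of a collision-free step. The targets of the third group are empty after it, since the relaxed schedule never puts two robots on one outside vertex. So the resulting motion is collision-free.

Each robot makes $O(n^3)$ moves of the first and third groups, so there are $O(n^4)$ such moves in total. A final rearrangement puts the robots with goals in stations on those goals. Altogether we have inserted $O(n^8)$ steps, and each adds at most one move to any robot. □

By Theorem 10, the constant $3$ cannot be lowered for any $n\ge3$, even if $O(n^8)$ is replaced by an arbitrary function of $n$.

### D. All Four Objectives

Call an instance *long-range* if its graph contains a haven and $L^*\ge n^8$.

**Theorem 15.** *There is an absolute constant $C$ such that the following hold for all $n\ge2$ and all factors in $[1,n]$.*

1. *If $\alpha_S\alpha_D\min\{\alpha_T,\alpha_L\}\ge n^2$, every long-range instance has a solution within factors $\alpha_S,\alpha_T,\alpha_D,C\alpha_L$ of the four optima. If this product is below $n(n+1)/4$, some long-range instance has no solution within $\alpha_S,\alpha_T,\alpha_D,\alpha_L$.*
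2. *If $\alpha_S\alpha_L\ge n$, every long-range instance has a solution within factors $\alpha_S,C\alpha_L$ of $S^*,L^*$. If $\alpha_S\alpha_L<n$, some long-range instance has none within $\alpha_S,\alpha_L$.*

*Thus, on long-range instances, the best common factor is $\Theta(\sqrt n)$ for $(S,L)$ and $\Theta(n^{2/3})$ for all four objectives.*

*Proof.* Theorem 14 gives $T^*\le4L^*+O(n^8)\le CL^*$. Hence a solution with $T\le\alpha_LT^*$ has $L\le T\le C\alpha_LL^*$. For the positive statements, apply Theorem 8 with makespan factor $\min\{\alpha_T,\alpha_L\}$, and Lemma 3 with makespan factor $\alpha_L$. For the negative statements, the instances of Theorem 8 and Lemma 4 contain a haven centered at $v$ and have $L^*\ge m$. They are long-range for large $m$. □

## VII. Conclusion

The incompatibility of the MPP objectives grows polynomially with the number of robots. Four of the pairs cost exactly $\sqrt n$, the pair $(T,L)$ costs $\Theta(\sqrt n)$, and the triple $S,T,D$ costs $\Theta(n^{2/3})$. The horizon for minimizing the maximum distance exactly can approach $n$ times the minimum makespan. On graphs with a haven, an additive error polynomial in $n$ reduces the factor to $3$, which is best possible for $n\ge3$.

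Two questions remain. The first is to close the constant gaps in Theorem 7(2) and Theorem 8. The second is to remove the long-range assumption from Theorem 15. On unrestricted instances, our only upper bound for $(S,L)$ or for all four objectives is $n$, which a makespan-optimal solution attains by (1). We expect the lower bounds to be nearer the truth.

**Conjecture 16.** *On unrestricted instances, the best common factor is $n^{1/2+o(1)}$ for $(S,L)$ and $n^{2/3+o(1)}$ for all four objectives.*
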